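# Tight Regret Bounds with Missing Labels: Bounded Logits Make the Cost of Rank Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for rank-$r$ multi-label learning typically ask for about $r$ observations per label. Jain and Natarajan (2016) prove such a guarantee for the $F_1$ measure and related metrics, assuming sub-Gaussian features and bounded logits. We determine the minimax regret under these assumptions and find that the true dependence on $r$ is logarithmic. With $n$ instances and $k$ observations per label, the minimax $F_1$ regret has order $\sqrt\Delta$, where
$$\Delta=\min\Big\{1,\ \frac rk,\ \sqrt{\frac{\log(e+r/\sqrt k)}{k}}+\frac1{\log n}\Big\}.$$
The bounds match up to constants when the logit bound is fixed, $n$ is at least the squared dimension, and the number of labels lies between the dimension and a power of $n$. They also cover positive-unlabeled data. The main tool is a sharp entropy bound: for any isotropic sub-Gaussian vector, the directions with bounded marginals are no more numerous than the points of the $\ell_1$ ball. An example shows that trace-norm regularization cannot attain the optimal estimation error.

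## 1 Introduction

A multi-label training set seldom records all $L$ labels of an instance. A common remedy is to assume that the parameter matrix $W^*\in\mathbb R^{d\times L}$ has small rank $r$. Jain and Natarajan (2016), henceforth JN, combine this idea with non-decomposable metrics. Their main estimation result (their Theorem 3) bounds the squared error per label of a trace-norm estimator by roughly $rL\log(n+L)/|\Omega|$, where $\Omega$ indexes the observations. A bound on the $F_1$ regret follows.

Since $W^*$ has about $rL$ degrees of freedom when $L\ge d$, the factor $r$ looks unavoidable. But the result rests on two further assumptions: the features are sub-Gaussian, and the logits are at most a constant $\gamma$ in absolute value. We show that these two assumptions together are much stronger than they appear. For a fixed small target regret and large $n$, **$\Theta(L\log r)$ observations are necessary and sufficient.** This holds even at full rank, and the learner need not know the feature distribution.

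The reason is simple for independent $\pm1$ features, where a bounded logit means a bounded $\ell_1$ norm. General sub-Gaussian features have dependent coordinates and no preferred basis. Our main technical result (Theorem 1) says that they never admit a richer family of bounded logits than independent signs do. From it we derive an upper bound for linear-fractional metrics (Theorem 2). A lower bound (Theorem 3) shows that each term of the rate is needed. Finally, the estimator of JN can require nearly $\sqrt d$ observations per label where $O(\log d)$ suffice (Proposition 1).

**Related Work.** Plug-in rules for linear-fractional metrics are studied by Koyejo et al. (2015) and Kotłowski and Dembczyński (2015). The guarantees we know for completion with features are polynomial in the rank or in a norm standing in for it (Yu et al., 2014; Ledent et al., 2022; Yang and Ma, 2026). So are the lower bounds for one-bit completion without features (Cai and Zhou, 2013; Davenport et al., 2014; Klopp et al., 2015). Our lower bound adapts the sparse priors used for regression over $\ell_1$ balls (Raskutti et al., 2011). Eskenazis and Ivanisvili (2022) found a related effect: bounded low-degree polynomials on the cube can be learned from logarithmically many examples.

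For independent signs, Theorem 1 follows from Montgomery-Smith (1990) and Schütt (1984). The closest work for dependent coordinates is that of Bourgain and Lewko (2017) and Pisier (2016) on sub-Gaussian Sidon systems. Pisier's method suggests an entropy bound with $\log^2d$ for classes that are bounded almost surely. We obtain the sharp single logarithm and allow each direction its own exceptional event, which is essential when boundedness is known only on a sample. Other Sudakov-type inequalities for dependent vectors assume log-concavity (Latała, 2014; Mendelson et al., 2016; Bednorz et al., 2026) or regularity under translation (Pathak and Zhivotovskiy, 2026). We assume neither.

The proof uses stochastic localization (Eldan, 2013), which Eldan and Lehec (2014) applied to compare log-concave vectors with Gaussians. Its potential function comes from online PCA (Warmuth and Kuzmin, 2008). The way we use that potential is inspired by learning of quantum states (Aaronson, 2007) and by conditioning arguments (Raghavendra and Tan, 2012).

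## 2 Problem Setup and Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. For an $n\times L$ matrix, $\|A\|=\|A\|_F/\sqrt{nL}$, and $\|A\|_\infty$ is the largest absolute entry. The number of Euclidean balls of radius $\varepsilon$ needed to cover $T$ is $N(T,\varepsilon)$. The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are independent copies of a vector $x$.

**Assumption 1.** $\mathbb E\,xx^\top=I$, and $\|\langle x,u\rangle\|_p\le K\sqrt p\,|u|$ for all $u$ and all $p\ge2$. Here $K\ge1$.

**Assumption 2.** $\operatorname{rank}W^*\le r\le d$, and $\mathbb P(\|XW^*\|_\infty>\gamma)\le1/n$. Here $\gamma\ge1$.

Constants $c,C$ may depend on $K$ unless called absolute.

**Remark 1.** JN allow a general covariance, with constants depending on it. Whitening reduces that case to Assumption 1, and our algorithm's predictions are unaffected by whitening. The logit bound is the constraint in their estimator and a hypothesis of their Theorem 7, from which their Theorem 3 is derived. Their constants grow exponentially in $\gamma$.

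Let $g(t)=1/(1+e^{-t})$, and let $\eta=g(XW^*)$ be the matrix of label probabilities. The learner sees $X$ and $|\Omega|$ independent observations. Each consists of a uniform index $(i,j)$ and a fresh binary label $Y$ with mean $(1-\rho)\eta_{ij}$, where $\rho\in[0,1)$ is known. The case $\rho=0$ is the multi-label model of JN with uniform sampling. The case $\rho>0$ adds the positive-unlabeled (PU) flipping of Hsieh et al. (2015). We set
$$k=\frac{(1-\rho)|\Omega|}{L},\qquad \ell=\log\Big(e+\frac r{\gamma\sqrt k}\Big),$$
and assume $1\le k\le n$.

A prediction is a matrix $\hat Y\in\{0,1\}^{n\times L}$. On a set of entries, let TP be the average of $\eta_{ij}\hat Y_{ij}$, and define FP, FN and TN likewise. A linear-fractional metric is
$$\frac{a_0+a_{11}\mathrm{TP}+a_{01}\mathrm{FP}+a_{10}\mathrm{FN}+a_{00}\mathrm{TN}}{b_0+b_{11}\mathrm{TP}+b_{01}\mathrm{FP}+b_{10}\mathrm{FN}+b_{00}\mathrm{TN}}.$$
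We obtain $\Psi(\hat Y;\eta)$ by evaluating this ratio on the whole matrix (**micro**), or by averaging it over rows (**instance**) or columns (**macro**).

We require each ratio to lie in $[0,1]$, with positive denominator, whenever the entries of $\eta$ lie in $(0,1)$. We also require the denominators to be at least $b>0$ when $\|XW^*\|_\infty\le\gamma$. For $F_1=2\mathrm{TP}/(2\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$ one may take $b=g(-\gamma)$. Let $C_\Psi$ be the largest absolute coefficient divided by $b$. The regret is
$$\mathrm{Reg}_\Psi(\hat Y)=\max_{Y'}\Psi(Y';\eta)-\Psi(\hat Y;\eta).$$

## 3 Algorithm

We use least squares over a net, in the manner of Le Cam (1973). The logit constraint is imposed on every instance, whether or not its labels were observed.

> **Algorithm 1: Plug-in Net Estimator**
>
> **Input:** $X$, the observations, $r,\gamma,\rho,\Psi$, and a scale $\varepsilon$.
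>
> 1. Let $\mathcal H=\{g(XW):\operatorname{rank}W\le r,\ \|XW\|_\infty\le\gamma\}$. Choose a maximal $\varepsilon$-separated set $\mathcal N\subset\mathcal H$ in the norm $\|\cdot\|$.
> 2. Let $\hat\eta=g(X\hat W)$ minimize $\sum_\Omega(Y-(1-\rho)h_{ij})^2$ over $h\in\mathcal N$.
> 3. Return a maximizer $\hat Y$ of $\Psi(\cdot\,;\hat\eta)$.

When we report $\hat W$ itself, we project its columns onto the ball of radius $2\gamma$.

**Remark 2.** The algorithm serves to identify the statistical limit. We do not claim that it runs in polynomial time.

## 4 Analysis: Regret Bounds

We first count the directions with bounded logits. We then turn the count into a regret bound and show that the bound cannot be improved.

### 4.1 Bounded logits imply low entropy

**Theorem 1 (Main Result 1).** *There are $C_1,C\ge1$, depending only on $K$, such that the following holds under Assumption 1. For every $q\ge1$, the set*
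$$\mathcal B_q=\big\{w\in\mathbb R^d:\ \mathbb P(|\langle x,w\rangle|>1)\le e^{-C_1q}\big\}$$
*satisfies*
$$\log N(\mathcal B_q,q^{-1/2})\le Cq\log(e+d/q).$$

For independent signs, $\mathcal B_q$ contains the unit $\ell_1$ ball. Its entropy at this scale has the same order for $C\le q\le d$ (Schütt, 1984), so the theorem is sharp.

**Proof Outline for Theorem 1.** We reveal $x$ gradually through Gaussian noise and steer the process toward a direction $v$. If $\langle x,v\rangle$ is bounded, the process soon has little variance left along $v$. Sub-Gaussianity forces it to keep variance along most other directions. The path therefore reveals something about $vv^\top$ at a cost of $O(q)$ nats. A matrix entropy with range $O(\log(e+d/q))$ limits how often this can happen. See Appendices A.1 and B. ∎

For matrices, the rank takes the place of the dimension.

**Lemma 1.** *Let $r\le d\le L$ and $q\ge1$. The $d\times L$ matrices of rank at most $r$ with all columns in $\mathcal B_{2q}$ can be covered by $\exp(CLq\log(e+r/q))$ Frobenius balls of radius $C\sqrt{L/q}$.*

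### 4.2 Upper bound

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $L\ge d$ and $n\ge Cd$. Put*
$$\Delta^+=\min\Big\{1,\ \frac{\gamma r}k,\ \gamma\sqrt{\frac\ell k}+\frac{\gamma^2}{\log(n/d)}\Big\}.$$
*With $\varepsilon^2$ a large enough constant multiple of $\Delta^+$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_\Psi(\hat Y)\le C\,C_\Psi\sqrt{\Delta^+},\qquad \mathbb E\frac{\|\hat W-W^*\|_F^2}{L}\le Ce^{2\gamma}\Delta^+.$$

**Proof Outline for Theorem 2.** A direction bounded by $\gamma$ on all $n$ instances lies in $\gamma\mathcal B_{2q}$ for every $q\le c\log(n/d)$. Lemma 1 then gives squared error of order $\gamma^2/q+q\log(e+r/q)/k$, and we optimize over $q$. See Appendix A.3. ∎

### 4.3 Lower bound

**Theorem 3 (Main Result 2).** *Let $x$ be uniform on $\{\pm1\}^d$, let $2\le r\le d$ and $n\ge Cd$, and let $\Psi$ be micro- or macro-averaged $F_1$. Put*
$$\Delta^-=\min\Big\{1,\ \frac rk,\ \gamma\sqrt{\frac\ell k}+\frac{\gamma^2}{\log(nL)}\Big\}.$$
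*For all procedures $\hat Y$ and $\hat W$, possibly randomized,*
$$\sup_{W^*}\mathbb E\,\mathrm{Reg}_\Psi(\hat Y)\ge c\sqrt{\Delta^-},\qquad \sup_{W^*}\mathbb E\frac{\|\hat W-W^*\|_F^2}L\ge c\,\Delta^-.$$
*The suprema are over $W^*$ satisfying Assumption 2, and the constants are absolute.*

**Proof Outline for Theorem 3.** One feature places half of the label probabilities at the $F_1$ threshold $1/3$. Random sparse perturbations, independent across labels, then decide the best prediction on those entries. See Appendix A.4. ∎

The two theorems combine as follows.

**Corollary 1.** *Fix $K,\gamma$ and $A$. Let $2\le r\le d\le L\le n^A$ and $n\ge\max(d^2,C)$. Over all models satisfying Assumptions 1 and 2, the minimax micro- and macro-$F_1$ regrets are $\Theta(\sqrt\Delta)$, with $\Delta$ as in the abstract. The minimax value of $\mathbb E\|\hat W-W^*\|_F^2/L$ is $\Theta(\Delta)$.*

In particular, for a fixed small regret and all large $n$, the required $|\Omega|$ is $\Theta(L\log r/(1-\rho))$.

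**Remark 3 (Comparing Jain and Natarajan, 2016).** Their estimation bound is of order $r\log(n+L)/k$ at best, so it is vacuous for $k\le r$. The minimax error tends to zero as soon as $k/\log r$ and $n$ grow. Their Remark 5 credits low rank with a factor $d/r$ over learning the labels separately. At fixed accuracy, Corollary 1 shows that assuming rank $d^{0.01}$ saves only a constant factor over assuming full rank.

**Remark 4 (When the rank matters).** The improvement requires $\gamma^2\ll\log n$. If $\gamma^2\ge\log(nL)$, then $\Delta^-=\min\{1,r/k\}$ and linear dependence on $r$ is necessary. The same is true for fixed $\gamma$ when the target regret is below $c/\sqrt{\log(nL)}$.

## 5 Synthetic Example

A better analysis of the estimator of JN would not yield Theorem 2. Their estimator is
$$\hat W_\lambda\in\arg\min_{\|XW\|_\infty\le\gamma}\ \frac1{|\Omega|}\sum_\Omega\mathrm{loss}(\langle x_i,w_j\rangle,Y)+\lambda\|W\|_*.$$
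Let $x$ be uniform on $\{\pm1\}^d$ and $L\ge d$. Let the columns of $W^*$ cycle through $\gamma e_1,\dots,\gamma e_d$, so each label depends on one feature.

**Proposition 1.** *Suppose $|\Omega|/L+\log(nL)\le c\sqrt{d/\log n}$, with $c$ a small absolute constant. With probability at least $1-2/n$, for every loss and every $\lambda>0$, every minimizer satisfies $\|\hat W_\lambda-W^*\|_F^2/L\ge\gamma^2/2$.*

On the same instance, Algorithm 1 reaches any fixed small error with $k=O(\log d)$, provided $n/d$ is large.

## 6 Conclusions

With sub-Gaussian features and bounded logits, the cost of rank is logarithmic, and the minimax $F_1$ regret is determined up to constants. We leave open an efficient algorithm for unknown feature distributions, non-uniform sampling, and the gap between $\log(n/d)$ and $\log(nL)$ outside the range of Corollary 1.

## Appendix A. Proofs

We use the Donsker–Varadhan inequality $\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^f$ several times.

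### A.1 Proof of Theorem 1

The next lemma is proved in Appendix B. The matrix $\min(S,I/p)$ is obtained by capping the eigenvalues of $S$ at $1/p$.

**Lemma 2.** *There are $c_*\in(0,1)$ and $C_*\ge1$, depending only on $K$, with the following property. Let $p\ge2$, and let $D_0\ge C_*(p+\log d)$ be a power of two. Let $S\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ with sum at most one. Then there are a probability measure $\mathbb P$, a random matrix $0\preceq\Phi\preceq I$, and probability measures $\mathbb P_v$, $|v|\le1$, on the same space, such that*

*(a) $\mathrm{KL}(\mathbb P_v\|\mathbb P)\le p/2$;*

*(b) $\mathbb E_v\,v^\top\Phi v\le e\|\langle x,v\rangle\|_p/\sqrt p$;*

*(c) $\mathbb E_v\operatorname{tr}(\min(S,I/p)\,\Phi)\ge c_*\sum_{i\ge2D_0}\lambda_i$.*

**Lemma 3.** *Let $\zeta=c_*/900$ and $p\ge2$. Let $T$ be a $\frac12$-separated subset of the unit ball with $\|\langle x,v\rangle\|_p\le\zeta\sqrt p$ for all $v\in T$. Then $\log|T|\le Cp\log(e+d/p)$.*

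*Proof.* For $S\succeq0$ with trace at most one, define
$$G(S)=\inf_{M\succeq0}\Big\{\operatorname{tr}(MS)+\frac1p\operatorname{tr}e^{-M}\Big\}.$$
Taking $M=\log(e+d/p)I$ shows that $0\le G(S)\le1+\log(e+d/p)$.

In an eigenbasis of $S$ we have $\operatorname{tr}e^{-M}\ge\sum_ie^{-M_{ii}}$, so the infimum separates over the eigenvalues. Hence $G$ is continuous, and the infimum is approached as $\delta\downarrow0$ by the matrices $M_\delta$ with $e^{-M_\delta}=\min(pS+\delta I,I)$.

For $0\preceq\Phi\preceq I$ we have $e^{-\Phi}\preceq I-\Phi/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore gives
$$\frac1p\operatorname{tr}e^{-M_\delta-\Phi}\le\frac1p\operatorname{tr}e^{-M_\delta}-\frac12\operatorname{tr}(\min(S,I/p)\Phi).\tag{1}$$

Let $\nu_0$ be uniform on $T$, and write $S_\nu=\mathbb E_\nu vv^\top$. Choose a distribution $\nu$ on $T$ that minimizes
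$$F(\nu)=\mathrm{KL}(\nu\|\nu_0)+\frac p\zeta G(S_\nu).$$
Comparison with $\nu_0$ gives
$$\mathrm{KL}(\nu\|\nu_0)\le Cp\log(e+d/p).\tag{2}$$

Apply Lemma 2 to $S=S_\nu$ with the smallest allowed $D_0$, and put $t=\sum_{i\ge2D_0}\lambda_i$. Draw $v\sim\nu$ and then $\omega\sim\mathbb P_v$. Let $\nu_\omega$ be the posterior law of $v$. By (a), the mutual information $I(v;\omega)$ is at most $p/2$, so
$$\mathbb E\,\mathrm{KL}(\nu_\omega\|\nu_0)=\mathrm{KL}(\nu\|\nu_0)+I(v;\omega)\le\mathrm{KL}(\nu\|\nu_0)+p/2.$$

Now bound $G(S_{\nu_\omega})$ using the matrix $M_\delta+\Phi(\omega)$. We have $\mathbb E S_{\nu_\omega}=S$ and $\mathbb E\operatorname{tr}(\Phi S_{\nu_\omega})=\mathbb E\,v^\top\Phi v$. By (1), (b) and (c), after letting $\delta\downarrow0$,
$$\mathbb E\,G(S_{\nu_\omega})\le G(S)+e\zeta-c_*t/2.$$
Minimality of $\nu$ gives $0\le\frac12+e-c_*t/(2\zeta)$. Thus $t\le7\zeta/c_*<1/128$.

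Let $E$ be spanned by the eigenvectors of $S$ with index below $2D_0$. Let $T'$ consist of the points of $T$ within $1/8$ of $E$. Markov's inequality gives $\nu(T')\ge1/2$. The projections of $T'$ onto $E$ are $\frac14$-separated, so $|T'|\le9^{2D_0}$. By data processing,
$$\mathrm{KL}(\nu\|\nu_0)\ge\tfrac12\log(|T|/|T'|)-\log2.$$
Combine this with (2) and with $D_0\le C(p+\log d)\le Cp\log(e+d/p)$. ∎

*Proof of Theorem 1.* Put $\delta=e^{-C_1q}$. For $w\in\mathcal B_q$, Cauchy–Schwarz gives
$$|w|^2=\mathbb E\langle x,w\rangle^2\le1+4K^2\sqrt\delta\,|w|^2.\tag{3}$$
So $|w|\le2$ if $C_1$ is large.

Fix $w_0\in\mathcal B_q$ and $q^{-1/2}<\varepsilon\le2$. Set $p=(4/\zeta\varepsilon)^2$, so that $2\le p\le16q/\zeta^2$. For $w\in\mathcal B_q$ within $\varepsilon$ of $w_0$, let $v=(w-w_0)/\varepsilon$. Outside an event of probability $2\delta$ we have $|\langle x,v\rangle|\le2/\varepsilon$. Hence
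$$\|\langle x,v\rangle\|_p\le\frac2\varepsilon+(2\delta)^{1/(2p)}K\sqrt{2p}\le\zeta\sqrt p,$$
provided $C_1$ is large in terms of $K$ and $\zeta$.

By Lemma 3, the part of $\mathcal B_q$ within $\varepsilon$ of $w_0$ is covered by $\exp(Cp\log(e+d/p))$ balls of radius $\varepsilon/2$ centered in $\mathcal B_q$. Start from $w_0=0$ and $\varepsilon=2$, and halve the radius until it is at most $q^{-1/2}$. The values of $p$ grow by factors of four, so the exponents sum to at most $Cq\log(e+d/q)$. ∎

### A.2 Proof of Lemma 1

We use a consequence of Guruswami and Sinop (2012, Theorem 1.1). For every matrix $A$ there is a subspace $E$, spanned by at most $2r$ of its columns, with
$$\|A-P_EA\|_F^2\le2\min_{\operatorname{rank}A'\le r}\|A-A'\|_F^2.$$

Fix a $q^{-1/2}$-net of $\mathcal B_q$ from Theorem 1. Given $W$ as in the lemma, round each column to the net and apply the cited result to the rounded matrix. This gives a subspace $E$, spanned by at most $2r$ net points, with
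$$\|W-P_EW\|_F\le(1+\sqrt2)\sqrt{L/q}.$$
The logarithm of the number of possible $E$ is at most
$$Crq\log(e+d/q)\le Crq\big[\log(e+d/r)+\log(e+r/q)\big]\le CLq\log(e+r/q).$$

Let $a_j=\lceil1+\sqrt q\,|w_j-P_Ew_j|\rceil$. Then $\sum_ja_j^2\le26L$ and $\sum_ja_j\le6L$, so there are at most $2^{6L}$ possible sequences $(a_j)$.

By Assumption 1, $|\langle x,w_j-P_Ew_j\rangle|\le eK\sqrt{2C_1}\,a_j$ except with probability $e^{-2C_1q}$. Since $w_j\in\mathcal B_{2q}$, it follows that
$$P_Ew_j/(C_2a_j)\in\mathcal B_q\cap E,\qquad C_2=1+eK\sqrt{2C_1}.$$
The vector $P_Ex$ satisfies Assumption 1 in $E$. Theorem 1 thus gives a $q^{-1/2}$-net of $\mathcal B_q\cap E$ with at most $\exp(Cq\log(e+2r/q))$ points. Choosing one point per column approximates $w_j$ within $(1+C_2)a_j/\sqrt q$. Summing squares and multiplying the three counts proves the lemma. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Fix $X$ with $\eta\in\mathcal H$. Suppose $kL\varepsilon^2\ge1$ and*
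$$\log|\{h\in\mathcal N:\|h-\eta\|\le t\}|\le c_0kLt^2\quad\text{for all }t\ge\varepsilon.$$
*Then $\mathbb E\|\hat\eta-\eta\|^2\le C\varepsilon^2$.*

*Proof.* Put $a=1-\rho$, and choose $h^0\in\mathcal N$ within $\varepsilon$ of $\eta$. For $h$ with $t=\|h-\eta\|\ge2\varepsilon$, the difference of the two losses on one observation is $aV$, where
$$V=(h_{ij}-h^0_{ij})\big(a(h_{ij}+h^0_{ij})-2Y\big).$$
We have $|V|\le2$, $\mathbb EV\ge\frac34at^2$ and $\mathbb EV^2\le18at^2$. By Bernstein's inequality, $h$ fits at least as well as $h^0$ with probability at most $e^{-c_1kLt^2}$, for an absolute $c_1$.

Take $c_0=c_1/8$. For $j\ge1$, a union bound shows that $\|\hat\eta-\eta\|\in[2^j\varepsilon,2^{j+1}\varepsilon)$ with probability at most $e^{-c_14^j/2}$. Sum over $j$. ∎

**The design.** For $n\ge Cd$, the following hold together with probability at least $1-1/n$.

1. $\frac12|w|\le|Xw|/\sqrt n\le2|w|$ for every $w$.
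2. Every $w$ with $\|Xw\|_\infty\le\gamma$ has $\mathbb P(|\langle x,w\rangle|>\gamma)\le(d/n)^{1/8}$.

For the first, the singular values of $X$ lie within $C\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2010, Theorem 5.39). For the second, slabs have VC dimension $O(d)$. Their empirical and true probabilities therefore differ uniformly by at most $C\sqrt{(d+\log n)/n}$, except with probability $1/(2n)$. This is at most $(d/n)^{1/8}$ when $n/d$ is large.

Work on this event and on $\|XW^*\|_\infty\le\gamma$. We verify the hypothesis of Lemma 4 for each nontrivial term of $\Delta^+$.

**The third term.** Let $q_{\max}=\log(n/d)/(16C_1)$, which is at least one. For $1\le q\le q_{\max}$, every feasible $W/\gamma$ has its columns in $\mathcal B_{2q}$. The function $g$ is $\frac14$-Lipschitz. By Lemma 1, $\mathcal H$ is covered by $\exp(CLq\log(e+r/q))$ balls of radius $C\gamma/\sqrt q$. So Lemma 4 applies whenever
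$$\varepsilon^2\ge C\Big(\frac{\gamma^2}q+\frac{q\log(e+r/q)}k\Big).\tag{4}$$

Let $q_0=\gamma\sqrt{k/\ell}$. If $q_0<1$, the third term exceeds one and is irrelevant. Otherwise take $q=\min(q_0,q_{\max})$. The function $q\log(e+r/q)$ is increasing, and $\log(e+r/q_0)\le2\ell$. Hence the right side of (4) is at most $C(\gamma\sqrt{\ell/k}+\gamma^2/\log(n/d))$.

**The second term.** The $d\times L$ matrices of rank at most $s$ and unit Frobenius norm have a $\delta$-net of size $(9/\delta)^{(d+L+1)s}$ (Candès and Plan, 2011, Lemma 3.1). On $[-\gamma,\gamma]$ we have $e^{-\gamma}/4\le g'\le1/4$.

The points of $\mathcal N$ within $t$ of $\eta$ thus give $4\varepsilon$-separated matrices $X(W-W^*)$ of norm at most $4e^\gamma t$. These have rank at most $2r$ and columns in a fixed $d$-dimensional space. The logarithm of their number is at most $CrL(\gamma+\log(t/\varepsilon))$. So Lemma 4 applies when $\varepsilon^2\ge C\gamma r/k$.

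**Conclusion.** The excluded events have probability at most $2/n\le2\Delta^+$. Therefore $\mathbb E\|\hat\eta-\eta\|^2\le C\Delta^+$.

Let $A/B$ and $\hat A/\hat B$ be one of the ratios in $\Psi$, evaluated at $\eta$ and at $\hat\eta$. Since $\hat A/\hat B\in[0,1]$, they differ by at most $(|A-\hat A|+|B-\hat B|)/b$. Averaging gives
$$\max_{Y'}|\Psi(Y';\eta)-\Psi(Y';\hat\eta)|\le C\,C_\Psi\|\hat\eta-\eta\|$$
when $\|XW^*\|_\infty\le\gamma$. The regret is at most twice this quantity, and always at most one. This proves the first claim.

Assumption 2 and the argument of (3) give $|w_j^*|\le2\gamma$, so projecting the columns of $\hat W$ cannot increase the error. On the good events, $\|\hat W-W^*\|_F^2/L\le64e^{2\gamma}\|\hat\eta-\eta\|^2$. Elsewhere the error is at most $16\gamma^2$. This proves the second claim. ∎

### A.4 Proof of Theorem 3

All constants here are absolute.

**The prior.** Write $x=(\xi,z)$ with $\xi\in\{\pm1\}$. Fix $s\in\{1,\dots,r-1\}$, and set
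$$r'=\Big\lfloor\frac{r-1}s\Big\rfloor,\qquad h=s\log(er'),\qquad \varepsilon^2=c_2\min\Big\{1,\ \frac hk,\ \gamma^2\max\Big(\frac1s,\frac1{\log(nL)}\Big)\Big\},$$
where $c_2$ is small.

Choose $s$ disjoint blocks of size $r'$ among the first $r-1$ coordinates of $z$. Let $w_j^*=(\log2,u_j)$. In each block, $u_j$ has a single nonzero entry $\pm\varepsilon/\sqrt s$, with uniform position and sign. All choices are independent. Let $U$ be the matrix with columns $u_j$.

Every such $W^*$ has rank at most $r$. If $\varepsilon^2s\le c_2\gamma^2$, then $|\langle z,u_j\rangle|\le\gamma/4$ always. Otherwise $\varepsilon^2\le c_2\gamma^2/\log(nL)$. By Hoeffding's inequality, some $|\langle z_i,u_j\rangle|$ then exceeds $\gamma/4$ with probability at most $2nLe^{-\gamma^2/(32\varepsilon^2)}\le1/n$. Since $\log2+\gamma/4\le\gamma$, Assumption 2 holds.

**The design.** Write $\langle\cdot\rangle_n$ for the average over $i$, and $\mathbf 1_\pm$ for the indicator of $\xi_i=\pm1$. Fix a small $\alpha>0$. Let $\mathcal G$ be the event that $|\langle\xi_i\rangle_n|\le\alpha\varepsilon$ and that, for all unit $u$,
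$$\big\langle(z_i^\top u)^2\big\rangle_n\le2,\qquad \big|\langle\mathbf 1_\pm\,z_i^\top u\rangle_n\big|\le\alpha,\qquad \big\langle\mathbf 1_-(z_i^\top u)_+\big\rangle_n\ge\tfrac18.$$

Since $\varepsilon^2\ge c_2/n$, the condition on $\xi$ has probability bounded below, by the central limit theorem. Given such $\xi$, the last average has mean at least $(1-\alpha)/(4\sqrt3)$, because $\mathbb E|z^\top u|\ge1/\sqrt3$. By symmetrization and contraction, the last two averages deviate from their means by $O(\sqrt{d/n})$, uniformly in $u$ and in expectation. The singular value bound of A.3 handles the first average. Thus $\mathbb P(\mathcal G)\ge c$ for $n\ge Cd$. Fix $X\in\mathcal G$.

**Regret in terms of correlation.** Consider one column, with $t_i=z_i^\top u_j$ and prediction $y$. Then
$$\eta_i=\tfrac12+\tfrac16\xi_i+\tfrac29t_i+O(t_i^2),\qquad F_1(y)=\frac23+\frac{2D(y)}{B(y)},$$
where
$$D(y)=\big\langle(\eta_i-\tfrac13)y_i-\tfrac13\eta_i\big\rangle_n,\qquad B(y)=\langle\eta_i+y_i\rangle_n\in[\tfrac14,2].$$

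On the rows with $\xi_i=1$, use $(\frac13+\frac29t_i)y_i\le\frac13+\frac29t_i+t_i^2$. Substituting gives
$$D(y)\le\tfrac29\langle\mathbf 1_-t_iy_i\rangle_n+O(\alpha\varepsilon+\varepsilon^2).$$
Equality holds, up to an error of the same order, if $y_i=1$ on those rows. Choose $\alpha$ and $c_2$ so that the error is at most $\varepsilon/1000$.

The rule that predicts one when $\xi_i=1$ or $t_i>0$ has $D\ge\varepsilon/36-\varepsilon/1000\ge\varepsilon/40$. So the optimal value satisfies $F_1^*\ge2/3+\varepsilon/40$. Since the regret is nonnegative and $B\le2$,
$$F_1^*-F_1(y)\ge\tfrac12\big[(F_1^*-\tfrac23)B(y)-2D(y)\big]\ge\frac\varepsilon{500}-\tfrac29\langle\mathbf 1_-t_iy_i\rangle_n.$$
Averaging over columns handles macro-$F_1$. The same computation with averages over all entries handles micro-$F_1$. In both cases,
$$\mathrm{Reg}_\Psi(\hat Y)\ge\frac\varepsilon{500}-\frac2{9nL}\sum_{i,j}\mathbf 1_-\,(z_i^\top u_j)\hat Y_{ij}.\tag{5}$$

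**The data carry little information.** Compare with the model $U=0$, whose label probabilities are $1/3$ and $2/3$. Bounding KL by $\chi^2$ for each observation gives
$$I(U;\text{data})\le|\Omega|(1-\rho)\cdot\tfrac92\cdot\tfrac1{16}\cdot2\varepsilon^2\le kL\varepsilon^2.$$

For $a\in\mathbb R^{r'}$ with $|a|=y$,
$$\frac1{r'}\sum_i\cosh a_i\le1+\frac{\cosh y-1}{r'}\le\exp\Big(\frac{2y^2}{\log(er')}\Big).$$
For the last step, use $\cosh y\le e^y$ when $y\ge\frac12\log(er')$, and $\cosh y-1\le y^2e^y/2$ otherwise. Multiplying over blocks and labels gives $\log\mathbb Ee^{\langle A,U\rangle}\le2\varepsilon^2\|A\|_F^2/h$ for every matrix $A$.

Let $\bar U$ be the posterior mean. Donsker–Varadhan, optimized over $A$, yields
$$\frac{\mathbb E\|\bar U\|_F^2}L\le\frac{8\varepsilon^2}{hL}I(U;\text{data})\le8c_2\varepsilon^2.$$
In the expectation of (5) we may replace $U$ by $\bar U$. By Cauchy–Schwarz, the subtracted term then has mean at most $\sqrt{c_2}\,\varepsilon$. So the expected regret on $\mathcal G$ is at least $\varepsilon/1000$. Likewise, any estimator has squared error per label at least $\varepsilon^2-8c_2\varepsilon^2\ge\varepsilon^2/2$ on $\mathcal G$.

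**Choosing $s$.** The choice $s=r-1$ gives $\varepsilon^2\ge c\min\{1,r/k,\gamma^2/\log(nL)\}$.

Now put $\beta=\gamma\sqrt{\ell/k}$ and $s_0=\gamma^2/\beta$. If $s_0\ge r-1$, the same choice gives $\varepsilon^2\ge c\min\{1,r/k,\beta\}$.

Otherwise take $s=\lceil s_0\rceil$. Then $\gamma^2/s\ge\frac12\min(1,\beta)$. Also $s\le2\gamma\sqrt k$, so $r'\ge\max(1,r/(8\gamma\sqrt k))$ and $h/k\ge cs_0\ell/k=c\beta$. Thus $\varepsilon^2\ge c\min(1,\beta)$.

In every case some $s$ has $\varepsilon^2\ge c\Delta^-$. ∎

### A.5 Proof of Proposition 1

By Chernoff's and Hoeffding's inequalities, two facts hold with probability at least $1-2/n$. Every label is observed at most $k'=C(|\Omega|/L+\log(nL))$ times. Also, $|\langle x_i,x_{i'}\rangle|\le\delta d$ for all $i\ne i'$, where $\delta=\sqrt{6\log n/d}$. The hypothesis gives $k'\delta\le1/2$ and $k'\le d/64$.

Let $X_j$ contain the distinct rows on which label $j$ is observed. Write $X_jX_j^\top=d(I+E_j)$, where the absolute row sums of $E_j$ are at most $1/2$. Define
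$$\alpha_j=(I+E_j)^{-1}X_j\hat w_j,\qquad \tilde w_j=X_j^\top\alpha_j/d,$$
where $\hat w_j$ is column $j$ of $\hat W_\lambda$. Then $\|\alpha_j\|_\infty\le2\gamma$ and $X_j\tilde w_j=X_j\hat w_j$. On every other row, $|\langle x_i,\tilde w_j\rangle|\le2\gamma k'\delta\le\gamma$.

So $\tilde W$ is feasible and has the same loss as $\hat W_\lambda$. Moreover $|\tilde w_j|^2=\alpha_j^\top X_j\hat w_j/d\le2\gamma^2k'/d$. Optimality gives
$$\|\hat W_\lambda\|_*\le\|\tilde W\|_*\le\sqrt d\,\|\tilde W\|_F\le\gamma\sqrt{2k'L}.$$
The operator norm of $W^*$ is at most $\gamma\sqrt{2L/d}$. Hence $\langle\hat W_\lambda,W^*\rangle\le2\gamma^2L\sqrt{k'/d}\le\gamma^2L/4$. Since $\|W^*\|_F^2=\gamma^2L$, the claim follows. ∎

## Appendix B. Localizing a Sub-Gaussian Distribution

This appendix proves Lemma 2. If $2D_0>d$, take $\Phi=0$ and $\mathbb P_v=\mathbb P$. Assume from now on that $2D_0\le d$.

Multiplying $x$ by an independent sign changes neither Assumption 1 nor $\|\langle x,v\rangle\|_p$. So assume that its law $\mu$ is symmetric. After enlarging $K$ by an absolute factor, $\mathbb Ee^{\langle\theta,x\rangle}\le e^{K^2|\theta|^2/2}$.

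Integrating this bound over a Gaussian $\theta$ gives $\mathbb E\exp(|Px|^2/4K^2)\le2^{j/2}$ for every orthogonal projection $P$ of rank $j$. By Donsker–Varadhan, any $\mu'$ with $H=\mathrm{KL}(\mu'\|\mu)$ satisfies
$$|\mathbb E_{\mu'}x|^2\le2K^2H,\qquad \mathbb E_{\mu'}|Px|^2\le4K^2(H+j).\tag{6}$$

### B.1 Blocks

Let $\Lambda=\{l:D_0\le2^l\le d/2\}$ and $D_l=2^l$. Let $P_l$ project onto the eigenvectors of $S$ with indices $D_l,\dots,2D_l-1$. Since $\lambda_i\le1/i$ and $D_0\ge p$,
$$\min(S,I/p)\succeq\sum_{l\in\Lambda}\lambda_{2D_l}P_l,\qquad \sum_{l\in\Lambda}\lambda_{2D_l}D_l\ge\frac12\sum_{i\ge2D_0}\lambda_i.\tag{7}$$

We have $\mathbb E|P_lx|^2=D_l$ and $\mathbb E|P_lx|^4\le16K^4D_l^2$. By the Paley–Zygmund and Markov inequalities, there are $\kappa>0$ and $R\ge1$, depending only on $K$, such that each $l\in\Lambda$ belongs to
$$\mathcal J(x)=\{l\in\Lambda:\ D_l/2\le|P_lx|^2\le R^2D_l\}$$
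with probability at least $\kappa$.

Let $\mu^J$ be $\mu$ conditioned on $\mathcal J(x)=J$. It is symmetric, because $\mathcal J$ is even.

### B.2 The process

Under $\mathbb P$, draw $J$ with the law of $\mathcal J(x)$, together with an independent standard Brownian motion $B$ in $\mathbb R^d$. The set $J$ is known at time zero.

Fix a small $\tau\le(8K^2)^{-2}$, to be chosen in terms of $K$. Assign consecutive time intervals $I_l$ of length $\tau$ to the indices $l\in\Lambda$, in increasing order. On $I_l$, let $\Pi_t=P_l$ if $l\in J$ and $\Pi_t=0$ otherwise. Put $\Gamma_t=\int_0^t\Pi_s\,ds$, and define
$$\mu_t(dx)\propto\exp\big(\langle\theta_t,x\rangle-\tfrac12x^\top\Gamma_tx\big)\,\mu^J(dx),\qquad d\theta_t=\Pi_t(M_t\,dt+dB_t),\quad\theta_0=0.$$
Here $M_t$ is the mean of $\mu_t$. Let $A_t$ be its covariance.

The selected blocks of $x$ are bounded under $\mu^J$. The drift is therefore bounded and Lipschitz, and the equation has a unique strong solution. By Itô's formula, $f_t=d\mu_t/d\mu^J$ satisfies
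$$df_t(x)=f_t(x)\langle\Pi_t(x-M_t),dB_t\rangle.$$
The vector $\Pi_t(x-M_t)$ is bounded, so $f_t(x)$ is a martingale. Consequently $\mathbb E\mu_T=\mu$ for every bounded stopping time $T$, and
$$M_0=0,\qquad dM_t=A_t\Pi_t\,dB_t.$$

Integrating over the whole time range, set
$$Q=\int A_t\Pi_tA_t\,dt,\qquad \Phi=\phi(Q),\qquad\text{where }\phi(Q)=Q(I+Q)^{-1}.$$
The identity $w^\top\phi(Q)w=\min_z(|w-z|^2+z^\top Qz)$ shows that $\phi$ is monotone and concave in the semidefinite order. Also $0\preceq\Phi\preceq I$ and $\Phi\preceq Q$.

### B.3 Proof of (a) and (b)

Fix $|v|\le1$ and let $N_t=\langle v,M_t\rangle$. Let $T$ be the first time at which the quadratic variation $[N]$ reaches one, or the final time if it never does. Then
$$v^\top\Phi v\le\min(1,v^\top Qv)=[N]_T\le1.$$
Define $\mathbb P_v$ by the density
$$Z=\exp\big(\sqrt p\,N_T-\tfrac p2[N]_T\big).$$

Novikov's condition holds conditionally on $J$, so $J$ keeps its law. By Girsanov's theorem, under $\mathbb P_v$ we have $dB_t=u_t\,dt+dB_t'$, where $B'$ is a Brownian motion and
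$$u_t=\sqrt p\,\Pi_tA_tv\,\mathbf 1_{t<T},\qquad \int|u_t|^2dt\le p.$$
It follows that $\mathbb E_vN_T=\sqrt p\,\mathbb E_v[N]_T$ and $\mathrm{KL}(\mathbb P_v\|\mathbb P)=\frac p2\mathbb E_v[N]_T\le p/2$. This is (a).

Let $p'=p/(p-1)$. Since $[N]_T\le1$, we have $\|Z\|_{p'}\le\exp((p'-1)p/2)\le e$. Jensen's inequality and $\mathbb E\mu_T=\mu$ give $\|N_T\|_p\le\|\langle x,v\rangle\|_p$. By Hölder's inequality,
$$\sqrt p\;\mathbb E_v\,v^\top\Phi v\le\mathbb E_vN_T=\mathbb E[ZN_T]\le e\|\langle x,v\rangle\|_p.$$
This is (b).

### B.4 Proof of (c)

Fix $l\in\Lambda$ and $t\in I_l$. Write $D=D_l$, $P=P_l$ and $H_t=\mathrm{KL}(\mu_t\|\mu)$.

**The measure $\mu_t$ stays close to $\mu$.** The blocks selected up to time $t$ have total dimension at most $2D$. On the support of $\mu^J$, the projection of $x$ onto them has squared norm at most $2R^2D$. Bounding $\log f_t$ by the oscillation of the exponent gives
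$$H_t\le2R\sqrt{2D}\,|\theta_t|+\tau R^2D+\log\frac1{\mu(\mathcal J=J)}.$$

Under $\mathbb P_v$, $\theta_t$ is the sum of $\int\Pi_sM_s\,ds$, $\int\Pi_su_s\,ds$ and $\int\Pi_s\,dB'_s$. Different blocks are orthogonal, and each is active for time at most $\tau$. Therefore
$$\mathbb E_v|\theta_t|\le\tau R\sqrt{2D}+\sqrt{\tau p}+\sqrt{2\tau D}\le4R\sqrt{\tau D}.$$
The entropy of $J$ is at most $|\Lambda|\log2\le\log d$. Hence
$$\mathbb E_vH_t\le13R^2\sqrt\tau\,D+\log d.\tag{8}$$

**The block keeps its variance.** Suppose $l\in J$. Then $|Px|^2\ge D/2$ on the support of $\mu_t$, so (6) gives
$$\operatorname{tr}(PA_tP)\ge D/2-2K^2H_t.$$

Split the singular value decomposition of $A_tP$ as $V_1+V_2$, where $V_2$ contains the singular values above $8K^2$. Say there are $j$ of them. Their sum is at most the sum of the $j$ largest eigenvalues of $A_t$. By (6),
$$\|V_2\|_*\le4K^2(H_t+j)\le4K^2H_t+\tfrac12\|V_2\|_*.$$
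Thus $\|V_2\|_*\le8K^2H_t$, and $\operatorname{tr}(PV_1)\ge D/2-10K^2H_t$.

We have $A_tPA_t\succeq V_1V_1^\top$ and $\tau V_1V_1^\top\preceq I$. Therefore $\phi(\tau A_tPA_t)\succeq\frac\tau2V_1V_1^\top$. Since $PV_1$ has rank at most $D$,
$$\operatorname{tr}\big(P\phi(\tau A_tPA_t)\big)\ge\frac\tau2\|PV_1\|_F^2\ge\frac\tau{2D}\Big(\frac D2-10K^2H_t\Big)_+^2\ge\tau\Big(\frac D8-5K^2H_t\Big).\tag{9}$$

**Conclusion.** On the event $l\in J$, monotonicity and concavity of $\phi$ give
$$\Phi\succeq\frac1\tau\int_{I_l}\phi(\tau A_tPA_t)\,dt.$$
This event has $\mathbb P_v$-probability at least $\kappa$. By (8) and (9),
$$\mathbb E_v\operatorname{tr}(P_l\Phi)\ge\tau\Big(\frac{\kappa D_l}8-65K^2R^2\sqrt\tau\,D_l-5K^2\log d\Big).$$
Choose $\tau$ small and then $C_*$ large, both in terms of $K$. Since $D_l\ge C_*\log d$, the right side is at least $\tau\kappa D_l/16$. Summing with (7) proves (c) with $c_*=\tau\kappa/32$. ∎
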